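# On the anisotropy needed for extra modes in mixtures of two $t$ distributions with common degrees of freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a mixture of two multivariate $t$ distributions with common degrees of freedom, or of two normal distributions. Let $\kappa$ be the ratio of the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$, where $\Sigma_1,\Sigma_2$ are the dispersion matrices. We determine how large $\kappa$ must be for the mixture to have $m\ge3$ modes. The threshold is given by the zeros of a one-parameter family of orthogonal polynomials, and it is sharp in every dimension $D\ge m-1$. It is strictly larger for $t$ components than for normal ones. For three modes it has a closed form and lies between $5.66$ and $9$. In any dimension the number of modes is less than $j/(2\arctan\kappa^{-1/4})$, where $j$ is the first positive zero of the Bessel function $J_1$. In sufficiently high dimension this bound is attained up to an additive constant.

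*Key words:* finite mixtures, number of modes, ridgeline, $t$ distribution, orthogonal polynomials

## 1 Introduction

In model-based clustering one would like each mixture component to account for at most one mode. In more than one dimension this can fail already for two components. Ray and Lindsay (2005) studied the phenomenon by means of the ridgeline, and showed that two normal components with proportional covariances produce at most two modes. For general covariances the maximum in dimension $D$ is $D+1$, see Ray and Ren (2012).

Alexandrovich, Holzmann and Ray (2013) carried the ridgeline over to elliptical components. For two $t$ components they obtained the bound $1+2d$, where $d$ is the number of distinct eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Further conditions for few modes are given by Došlá (2009) for univariate mixtures and by Kabata et al. (2024) for bivariate normal mixtures. Bounds for normal mixtures with more components can be found in Améndola et al. (2020) and Nguyen (2026).

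Proportionality and repeated eigenvalues are destroyed by arbitrarily small perturbations, so these conditions say little about estimated matrices. Two experiments of Alexandrovich et al. (2013) suggest a quantitative picture instead. When one of two congruent components is turned, a third mode is present only for some of the angles. When the degrees of freedom are lowered, it is present for fewer weights. This raises the question of *how far from proportional the dispersion matrices must be for $m$ modes to be possible, and how this depends on the tails*. We have not found it treated in the literature, even for normal components.

We measure the departure from proportionality by the affine invariant
$$\kappa=\lambda_{\max}(\Sigma_1^{-1}\Sigma_2)\big/\lambda_{\min}(\Sigma_1^{-1}\Sigma_2),$$
which we call the *anisotropy* of the mixture. For two components with common degrees of freedom, including the normal case, we find the exact threshold for $m$ modes in every dimension $D\ge m-1$. The main step is to show that the anisotropy can always be reduced by moving the critical points together. Distinct degrees of freedom are not covered.

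Section 2 develops the required ridgeline theory. In Section 3 we determine the thresholds, evaluate the first of them and deduce a dimension-free bound on the number of modes. Section 4 returns to the two experiments and mentions consequences for clustering and testing.

## 2 Ridgeline theory for common degrees of freedom

Throughout, $D\ge2$, and $n\in(0,\infty]$ denotes the degrees of freedom, with $n=\infty$ for normal components. Set
$$\rho=\frac{n+D}{n+D+2}\in(1/2,1],\qquad \delta_i(x)=(x-\mu_i)^\top\Sigma_i^{-1}(x-\mu_i).$$
We consider the mixture densities
$$g=C_1\varphi(\delta_1)+C_2\varphi(\delta_2),\tag{1}$$
where $\varphi(y)=(n+y)^{-(n+D)/2}$ if $n<\infty$, and $\varphi(y)=e^{-y/2}$ if $n=\infty$. The constants $C_i>0$ absorb the weights and the normalization. As the weights vary, $C_1/C_2$ takes every positive value. A mode is a local maximum of $g$.

If $\mu_1=\mu_2$, then $g$ is unimodal, and we exclude this case. After an affine change of variables,
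$$\mu_1=0,\qquad \mu_2=v\neq0,\qquad \Sigma_1^{-1}=\operatorname{diag}(\lambda_1,\dots,\lambda_D),\qquad \Sigma_2=I.$$
For $t>0$ put
$$f(t)=\min_x\big(\delta_1(x)+t\delta_2(x)\big)=\sum_{i=1}^D\frac{c_i\,t}{t+\lambda_i},\qquad c_i=\lambda_iv_i^2 .\tag{2}$$
The minimizer $x^*(t)$ has coordinates $tv_i/(t+\lambda_i)$. This is the ridgeline, with its usual parameter $\alpha$ replaced by $t=\alpha/(1-\alpha)$. Along it, $\delta_2=f'$ and $\delta_1=f-tf'$, and $f''<0$. Hence $h(t)=g(x^*(t))$ satisfies
$$h'(t)=|f''(t)|\,\big(C_2|\varphi'(\delta_2)|-t\,C_1|\varphi'(\delta_1)|\big).\tag{3}$$

Let $\mathcal S_d$ be the set of vectors $\mathbf s=(s_0,\dots,s_{2d})$ with $0<s_0<\dots<s_{2d}$. For $\rho<1$ define
$$F_{\mathbf s}(t)=\frac{(t+s_0)(t+s_2)\cdots(t+s_{2d})}{(t+s_1)(t+s_3)\cdots(t+s_{2d-1})},\qquad F_\rho(t)=(1+t^\rho)^{1/\rho},\qquad R_{\mathbf s}=\Big(\log\frac{F_{\mathbf s}}{F_\rho}\Big)'.$$
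The first part of the next lemma is the ridgeline correspondence of Ray and Lindsay (2005) and Alexandrovich et al. (2013).

**Lemma 2.1.** *1. The modes of $g$ are the points $x^*(t)$ for which $t$ is a local maximum of $h$. They are strict and finite in number. Further, $h'>0$ near $0$ and $h'<0$ near $\infty$.*

*2. Let $n<\infty$. There are $t_0>0$, $d\geq1$ and $\mathbf s\in\mathcal S_d$ with $s_{2d-1}/s_1\le\kappa$ such that $h'(t_0t)$ has the sign of $-R_{\mathbf s}(t)$. Conversely, if $1\le d\le D$, every $\mathbf s\in\mathcal S_d$ arises in this way from a mixture with $\kappa=s_{2d-1}/s_1$.*

*Proof.* 1. The signs of $h'$ follow from (3), so the analytic function $h'$ has finitely many zeros. At a critical point of $g$ we have $\nabla\delta_1+t\nabla\delta_2=0$ for some $t>0$, so the point is $x^*(t)$. Thus critical points are finite in number, and every mode is strict and gives a local maximum of $h$.

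Conversely, let $t$ be a local maximum of $h$ and let $x$ be near $x^*(t)$. Since $\delta_1\circ x^*$ has positive derivative, $\delta_1(x)=\delta_1(x^*(t'))$ for some $t'$ near $t$. Then (2) gives $\delta_2(x)\ge\delta_2(x^*(t'))$, so $g(x)\le h(t')\le h(t)$.

2. Let $t_0=(C_1/C_2)^{2/(n+D)}$. By (3), $h'(t)$ has the sign of $(t/t_0)^\rho-t(n+\delta_2)/(n+\delta_1)$. Put
$$F(t)=n+nt_0t+f(t_0t).$$
Then $h'(t_0t)$ has the sign of $t^\rho-tF'/(F-tF')$, which is that of $(\log F_\rho-\log F)'$.

The poles of $F$ are among the points $-\lambda_i/t_0$. On each interval into which they divide the real line, $F$ increases from $-\infty$ to $\infty$, and $F(0)>0$. So $F$ is a positive multiple of some $F_{\mathbf s}$.

Conversely, interlacing of zeros and poles gives $F_{\mathbf s}(t)=A+Bt+\sum_i a_it/(t+s_{2i-1})$ with $A,B,a_i>0$. Take $t_0=B/A$, $\lambda_i=t_0s_{2i-1}$ and $c_i=na_i/A$ for $i\le d$, and $\lambda_i=\lambda_1$, $c_i=0$ for $i>d$. Choose the weights which give this value of $t_0$. ∎

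For $\rho<1$, the principal branch of $F_\rho$ satisfies $0<\arg F_\rho(t)<\arg t$ when $0<\arg t\le\pi$. For $s>0$ put
$$\xi_\rho(s)=\frac1\pi\arg F_\rho(se^{i\pi})\in(0,1),\qquad \omega_\rho(s)=\operatorname{Im}\big(1+e^{i\pi\rho}s^\rho\big)^{1/\rho}.$$
For the normal case put $\omega_1(s)=\min(s,1)$.

We use the Nevanlinna representation (Donoghue 1974, Ch. II). If $\Phi$ maps the upper half-plane holomorphically into itself, is continuous up to the real line and is real on $(0,\infty)$, then
$$\Phi'(t)=\lim_{y\to\infty}\frac{\Phi(iy)}{iy}+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\Phi(-s)}{(t+s)^2}\,ds.$$
Let $\xi_{\mathbf s}$ be the indicator function of $(s_0,s_1)\cup(s_2,s_3)\cup\dots\cup(s_{2d},\infty)$. Taking $\Phi=\log F_\rho$ gives
$$R_{\mathbf s}(t)=\int_0^\infty\frac{\xi_{\mathbf s}(s)-\xi_\rho(s)}{(t+s)^2}\,ds.\tag{4}$$
Taking $\Phi=F_\rho$ gives $F_\rho''(t)=-\frac2\pi\int\omega_\rho(s)(t+s)^{-3}ds$, and therefore
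$$\int_0^\infty\frac{\omega_\rho(s)}{(t+s)^3}\,ds=\text{const}\cdot t^{\rho-2}(1+t^\rho)^{1/\rho-2}.\tag{5}$$
By direct integration, (5) also holds for $\rho=1$, with constant $1/2$.

Let $\Omega$ be the convex cone of positive nondecreasing functions $\omega$ on $(0,\infty)$ for which $\omega(s)/s$ is nonincreasing. It contains every $\omega_\rho$. To see this for $\rho<1$, write $1+e^{-i\pi\rho}s^{-\rho}=\zeta e^{-i\rho\chi}$ with $\zeta>0$ and $0<\chi<\pi$. From $F_\rho(t)=t(1+t^{-\rho})^{1/\rho}$ and $F_\rho'(t)=(1+t^{-\rho})^{1/\rho-1}$ we get
$$\frac{s\,\omega_\rho'(s)}{\omega_\rho(s)}=\frac{\sin((1-\rho)\chi)}{\zeta\sin\chi}>0,\qquad \frac{\omega_\rho(s)}{s}=\omega_\rho(1/s).\tag{6}$$

Zeros of functions like (4) are counted by a classical rule of signs. We recall it with a proof by Laguerre's method, cf. Pólya and Szegő (1976, Part V).

**Lemma 2.2.** *Let $\eta\ne0$ be a signed measure on $(0,\infty)$ with $\int(1+s)^{-2}d|\eta|<\infty$. Suppose that $\varepsilon\prod_{i=1}^r(s-b_i)\,\eta(ds)\ge0$, where $\varepsilon=\pm1$ and the $b_i>0$ are not atoms of $\eta$. Then $\psi(t)=\int(t+s)^{-2}\eta(ds)$ has at most $r$ positive zeros, counted with multiplicity. If it has exactly $r$, its sign for large $t$ is $\varepsilon$.*

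*Proof.* We allow any exponent $q\ge2$ in place of $2$ and use induction on $r$. The case $r=0$ is clear. For $r\geq1$,
$$\big((t+b_r)^q\psi(t)\big)'=q\,(t+b_r)^{q-1}\int\frac{s-b_r}{(t+s)^{q+1}}\,\eta(ds)$$
has at most $r-1$ zeros, so $\psi$ has at most $r$ by Rolle's theorem. If $\psi$ has exactly $r$, the derivative has exactly $r-1$, none of them beyond the last zero of $\psi$. There the derivative has sign $\varepsilon$, and hence so has $\psi$. ∎

In particular, a nonzero sum $\sum a_i(t+s_i)^{-2}$ with $M$ terms has at most $M-1$ positive zeros. If it has that many, the $a_i$ are nonzero and alternate in sign, and the last one has the sign of the sum for large $t$.

From now on, fix $m\ge3$ and put $k=m-1$ and $N=2m-1$. For $\omega\in\Omega$ and $T>0$, let $P_{\omega,T}$ be the monic polynomial of degree $k$ with
$$\int_0^\infty P_{\omega,T}(s)\,s^l\,\frac{\omega(s)}{(T+s)^{2m}}\,ds=0,\qquad l=0,\dots,k-1.\tag{7}$$
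The integrals converge, and the zeros of this orthogonal polynomial are simple and positive.

We say that a function *vanishes at* $\mathbf t\in(0,\infty)^N$ if each entry of $\mathbf t$ is a zero whose multiplicity is at least the number of its occurrences. Parts 1 and 2 below follow the theory of principal representations in Markov's moment problem (Krein and Nudelman 1977). Part 4 is the usual link between Padé approximation and orthogonal polynomials. Part 3 is the main step.

**Proposition 2.3.** *Let $\rho<1$ and $\mathbf t\in(0,\infty)^N$.*

*1. There is a unique $\mathbf s=\mathbf s(\mathbf t)\in\mathcal S_k$ such that $R_{\mathbf s}$ vanishes at $\mathbf t$. It depends smoothly on $\mathbf t$, and $R_{\mathbf s}(t)=E(t)\prod_l(t-t_l)$ with $E>0$ on $(0,\infty)$.*

*2. If $\mathbf s'\in\mathcal S_d$ for some $d$ and $R_{\mathbf s'}$ vanishes at $\mathbf t$, then $s_1'\le s_1(\mathbf t)$ and $s'_{2d-1}\ge s_{2k-1}(\mathbf t)$.*

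*3. If the entries of $\mathbf t$ are not all equal, there is a vector $\mathbf T=(T,\dots,T)$ with $s_1(\mathbf T)=s_1(\mathbf t)$ and $s_{2k-1}(\mathbf T)<s_{2k-1}(\mathbf t)$.*

*4. For $\mathbf T=(T,\dots,T)$, the numbers $s_1(\mathbf T),s_3(\mathbf T),\dots,s_{2k-1}(\mathbf T)$ are the zeros of $P_{\omega_\rho,T}$.*

*Proof.* 1 and 2. Vanishing at $\mathbf t$ means that the divided differences $[t_1,\dots,t_l]R_{\mathbf s}$, $l=1,\dots,N$, are zero. We have
$$\partial R_{\mathbf s}/\partial s_i=(-1)^{i+1}(t+s_i)^{-2},$$
and by Lemma 2.2 no nontrivial combination of these $N$ functions vanishes at $\mathbf t$. So the Jacobian of the system with respect to $\mathbf s$ is invertible.

For existence, fix $\mathbf s^0\in\mathcal S_k$ and replace $\xi_\rho$ in (4) by $\xi^\tau=(1-\tau)\xi_{\mathbf s^0}+\tau\xi_\rho$. The set of $\tau\in[0,1]$ for which the system is solvable contains $0$, and it is open by the implicit function theorem.

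To see that it is closed, take solutions with parameters tending to some $\tau>0$, and pass to a limit in $[0,\infty]^N$. If the limit were not in $\mathcal S_k$, the indicator functions would converge almost everywhere to an indicator function $\xi$ with fewer than $N$ jumps. Since $0<\xi^\tau<1$, the difference $\xi-\xi^\tau$ would be nonzero with fewer than $N$ sign changes. By dominated convergence its transform would vanish at $\mathbf t$, contradicting Lemma 2.2. Hence there is a solution $\mathbf s$ for $\tau=1$. Lemma 2.2, applied to (4), gives $E>0$.

Now let $\mathbf s'\neq\mathbf s$ be as in part 2. The function $\xi_{\mathbf s}-\xi_{\mathbf s'}$ is alternately $\le0$ and $\ge0$ on the $N+1$ intervals determined by $\mathbf s$, and its transform vanishes at $\mathbf t$. By Lemma 2.2 it cannot be zero almost everywhere on any of them. So on subintervals of these intervals $\xi_{\mathbf s'}$ takes, in turn, the values $1,0,1,\dots,1,0$. It therefore has a downward jump to the left of $s_1$ and one to the right of $s_{2k-1}$, which proves part 2. It also has at least $k+1$ downward jumps, so $d>k$. This proves uniqueness, and smoothness follows from the implicit function theorem.

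3. Let $J$ be the smallest interval containing the entries of $\mathbf t$. Minimize $s_{2k-1}(\mathbf u)$ over the compact set
$$\{\mathbf u\in J^N:\ s_1(\mathbf u)=s_1(\mathbf t)\}.$$
It suffices to show that every minimizer has equal entries. Suppose that a minimizer $\mathbf u$ has smallest entry $a$ and largest entry $b>a$, and put $Q(t)=\prod_l(t-u_l)$.

Move all entries equal to $a$ to the right at unit speed, and denote the derivative of $R_{\mathbf s(\mathbf u)}$ by
$$\psi_a(t)=\sum_{i=0}^{2k}(-1)^{i+1}\,\dot s_i\,(t+s_i)^{-2}.$$
In the factorization $R_{\mathbf s(\mathbf u)}=EQ$, the factor $E$ is a divided difference and so is smooth in $(t,\mathbf u)$. Differentiation gives
$$\psi_a(t)=-E_a(t)\,Q(t)/(t-a)$$
with a smooth function $E_a$ satisfying $E_a(a)>0$. Since $\psi_a$ has at most $N-1$ zeros, $E_a>0$ everywhere. Thus $\psi_a$ has exactly $N-1$ zeros and is negative for large $t$. Its coefficients alternate and the last is negative, which means that all $\dot s_i>0$. The same holds for the function $\psi_b=-E_bQ/(t-b)$ obtained by moving the entries equal to $b$.

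By the implicit function theorem we can therefore increase $a$ at unit speed and decrease $b$, at an initial speed $\gamma>0$, so that $s_1$ stays constant. This curve stays in the admissible set. Its initial derivative is
$$\psi_a-\gamma\psi_b=\frac{Q(t)}{(t-a)(t-b)}\Big[(b-t)E_a(t)+\gamma\,(t-a)E_b(t)\Big].$$
The bracket is positive on $[a,b]$. The term with $s_1$ is absent on the left, so this function has at most $N-2$ zeros. The first factor already has that many, so the bracket is positive on $(0,\infty)$. Hence the remaining $N-1$ coefficients alternate and the last is positive.

As $2k-1>1$, the last coefficient but one is the derivative of $s_{2k-1}$ along the curve. It is negative, which contradicts minimality.

4. A suitable multiple $F$ of $F_{\mathbf s(\mathbf T)}$ satisfies $F-F_\rho=O((t-T)^{2k+2})$. Write $F''=-2\sum_i b_i(t+s_{2i-1})^{-3}$. Comparing the derivatives of orders $2,\dots,2k+1$ at $T$ gives
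$$\sum_{i=1}^k\frac{b_i}{(T+s_{2i-1})^{l}}=\frac1\pi\int_0^\infty\frac{\omega_\rho(s)}{(T+s)^l}\,ds,\qquad l=3,\dots,2m.$$
The functions $(T+s)^{-l}$ span the space of all $q(s)/(T+s)^{2m}$ with $\deg q\le2k-1$. Choosing multiples of $\prod_i(s-s_{2i-1})$ for $q$ shows that this product satisfies (7). ∎

## 3 Thresholds for the number of modes

Let $K_m(\omega,T)$ be the ratio of the largest to the smallest zero of $P_{\omega,T}$, and define
$$\kappa_m(\rho)=\inf_{T>0}K_m(\omega_\rho,T).$$
Clearly $K_m(\omega,T)=K_m(\omega(T\,\cdot),1)$, and constant factors in $\omega$ do not matter. We first show that the weight function of the normal case is extremal.

**Lemma 3.1.** *The function $K_m(\cdot,1)$ is bounded on $\Omega$ and attains its infimum. Every minimizer is a multiple of $\min(s,\theta)$ for some $\theta\in(0,\infty)$. In particular, the minimum equals $\kappa_m(1)$.*

*Proof.* The functions $\omega\in\Omega$ with $\omega(1)=1$ lie between $\min(s,1)$ and $\max(s,1)$. By the Arzelà–Ascoli theorem they form a compact set under locally uniform convergence. On this set $K_m(\cdot,1)$ is continuous, by dominated convergence. This proves the first statement.

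Let $\omega$ be a minimizer, $W=\omega/(1+s)^{2m}$ and $P=P_{\omega,1}$, and let $z_-<z_+$ be the extreme zeros of $P$. For the different zeros $z$ of $P$, the polynomials $P/(s-z)$ are orthogonal with respect to $W$. Differentiating (7) therefore shows that a perturbation $\dot W$ of the weight moves the zero $z$ at the rate
$$\dot z=\int\frac{P^2}{s-z}\,\dot W\,ds\Big/\int\frac{P^2}{(s-z)^2}\,W\,ds.$$
Hence, with constants $a_\pm>0$, the derivative of $\log K_m$ is
$$\int P^2\Big(\frac{a_+}{s-z_+}-\frac{a_-}{s-z_-}\Big)\dot W\,ds.\tag{8}$$

Since $\Omega$ is invariant under dilations, $T=1$ minimizes $K_m(\omega,T)$. So (8) vanishes for $\dot W=W/(1+s)$. By orthogonality,
$$\int\frac{P^2}{s-z_\pm}\,\frac{W}{1+s}\,ds=-\frac1{1+z_\pm}\int\frac{P^2W}{1+s}\,ds,$$
and thus $a_+/(1+z_+)=a_-/(1+z_-)$. For a perturbation $\dot\omega$ of $\omega$, (8) is therefore a positive multiple of $\int S\dot\omega\,ds$, where
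$$S(s)=\frac{P(s)^2}{(s-z_-)(s-z_+)(1+s)^{2m-1}}.$$

Almost everywhere, $S$ is negative on $(z_-,z_+)$ and positive outside. Also $\int S\omega=0$ by (7). So there is $\theta\in(z_-,z_+)$ with $\int_0^\theta S\omega=\int_\theta^\infty S\omega=0$.

Take $\dot\omega=\min(s,\theta)$, which is an admissible direction because $\Omega$ is a convex cone. The ratio $\psi=\dot\omega/\omega$ is nondecreasing on $(0,\theta]$ and nonincreasing on $[\theta,\infty)$. Hence both integrands in
$$\int S\dot\omega=\int_0^\theta S\omega\,\big(\psi-\psi(z_-)\big)+\int_\theta^\infty S\omega\,\big(\psi-\psi(z_+)\big)$$
are nonpositive. By minimality both integrals are zero, so $\psi$ is constant. ∎

**Theorem 3.2.** *Let $m\ge3$, $D\ge2$, $n\in(0,\infty]$ and $\rho=(n+D)/(n+D+2)$.*

*1. If the mixture (1) has at least $m$ modes, then $\kappa>\kappa_m(\rho)$.*

*2. If $D\ge m-1$, then for every $\varepsilon>0$ there is a mixture (1) with at least $m$ modes and $\kappa<\kappa_m(\rho)+\varepsilon$.*

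*Proof.* 1. Let $n<\infty$. The $m$ local maxima of $h$ and the minima between them give $N$ distinct zeros of $h'$. So for the vector $\mathbf s'\in\mathcal S_d$ provided by Lemma 2.1, $R_{\mathbf s'}$ vanishes at some $\mathbf t$ with distinct entries. By Proposition 2.3 there is $T$ with
$$\kappa\ \ge\ \frac{s'_{2d-1}}{s'_1}\ \ge\ \frac{s_{2k-1}(\mathbf t)}{s_1(\mathbf t)}\ >\ K_m(\omega_\rho,T)\ \ge\ \kappa_m(\rho).$$

A normal mixture is the locally uniform limit of the $t$ mixtures with the same weights, locations and dispersion matrices. Its modes are strict, so these mixtures have at least $m$ modes for large $n$. Hence $\kappa>\kappa_m(\rho')$ for some $\rho'<1$, and $\kappa_m(\rho')\ge\kappa_m(1)$ by Lemma 3.1.

2. Choose $T$ with $K_m(\omega_\rho,T)<\kappa_m(\rho)+\varepsilon$. If $n<\infty$, take $t_1<\dots<t_N$ close to $T$. Then $s_{2k-1}(\mathbf t)/s_1(\mathbf t)<\kappa_m(\rho)+\varepsilon$, and $R_{\mathbf s(\mathbf t)}$ changes from negative to positive at $t_1,t_3,\dots,t_N$. Lemma 2.1 gives the required mixture.

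If $n=\infty$, then by (3) $h'$ has the sign of $2\log(C_2/C_1)-H$, where
$$H(t)=2\log t+(1+t)f'(t)-f(t).$$
With $G(t)=2(1+t)\log(1+t)-2t\log t$ we have
$$\Big(\frac{f-G}{1+t}\Big)'=\frac{H}{(1+t)^2},\qquad G''(t)=-4\int_0^\infty\frac{\omega_1(s)}{(t+s)^3}\,ds.\tag{9}$$
Take distinct $t_1,\dots,t_{2m}$ close to $T$ and put $Q(s)=\prod_l(t_l+s)$. Let $\lambda_i$ and $w_i>0$ be the nodes and weights of the $k$-point Gauss rule for the weight function $2\omega_1/Q$. The nodes are close to the zeros of $P_{\omega_1,T}$. In (2) take $c_i=w_iQ(\lambda_i)/\lambda_i$ for $i\le k$, and $\lambda_i=\lambda_1$, $c_i=0$ for $i>k$.

For $l\geq3$ let $q_l(s)=(t_1+s)(t_2+s)(t_l+s)$. The rule is exact for the polynomial $Q/q_l$ of degree $2k-1$, so
$$[t_1,t_2,t_l](f-G)=-\sum_{i=1}^k\frac{c_i\lambda_i}{q_l(\lambda_i)}+\int_0^\infty\frac{2\omega_1}{q_l}\,ds=0.$$
Hence $f-G$ agrees with an affine function $\ell$ at all $2m$ points. The derivative of $(f-G-\ell)/(1+t)$ is $(H-c)/(1+t)^2$ for a constant $c$, and it changes sign at least $2m-1$ times. Choose the mixture weights so that $2\log(C_2/C_1)=c$. Since $h'$ is positive near $0$, $h$ then has at least $m$ local maxima. ∎

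We next evaluate and estimate the thresholds. Let $j_\alpha$ be the first positive zero of the Bessel function $J_\alpha$, and $j=j_1=3.8317\ldots$

**Theorem 3.3.** *Let $m\ge3$ and $1/2<\rho\le1$.*

*1. If $\rho<1$, then $\kappa_m(\rho)>\kappa_m(1)$.*

*2. The threshold for three modes is*
$$\kappa_3(\rho)=\Big(\frac{1+\sigma}{1-\sigma}\Big)^2,\qquad \sigma^2=\frac{(1+\rho)(3-2\rho)}{12}=\frac{(n+D+1)(n+D+6)}{6(n+D+2)^2}.$$
*It decreases strictly in $\rho$, from the limit $9$ at $\rho=1/2$ to $\kappa_3(1)=(73+28\sqrt6)/25=5.663\ldots$*

*3. For normal components,*
$$\cot^4\frac{j}{2m}<\kappa_m(1)<\cot^4\frac{j}{2m+1}.$$

*4. There is an absolute constant $C$ such that $\kappa_m(\rho)^{1/4}\le2m/j+C$ whenever $\rho=(n+D)/(n+D+2)$ with $D\ge m-1$.*

*Proof.* 1. We have $\omega_\rho(s)\sim cs^\rho$ as $s\to0$, and by (6) $\omega_\rho(s)\sim cs^{1-\rho}$ as $s\to\infty$, with $c>0$. So the functions $\omega_\rho(Ts)/\omega_\rho(T)$, together with $s^\rho$ and $s^{1-\rho}$, form a compact subset of $\Omega$. All of them are smooth, so by Lemma 3.1 none is a minimizer.

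For the other parts we substitute $s=T(1+x)/(1-x)$ in (7). The zeros of $P_{\omega,T}$ then correspond to those of the orthogonal polynomial of degree $k$ for the weight
$$w(x)=(1-x)\,\omega\Big(T\,\frac{1+x}{1-x}\Big),\qquad -1<x<1.$$
If $x_-<x_+$ are its extreme zeros, then
$$\log K_m(\omega,T)=2\big(\operatorname{artanh}x_+-\operatorname{artanh}x_-\big).\tag{10}$$
For $\omega=\omega_\rho$ and $T=1$ the weight is even, since $\omega_\rho(s)=s\,\omega_\rho(1/s)$.

2. Let $X$ have density proportional to $w$, with $\omega=\omega_\rho$, and put $\tau=(T^\rho-1)/(T^\rho+1)$. Setting $t=T(1+z)/(1-z)$ in (5) gives
$$\mathbb E(1-zX)^{-3}=(1-z^2)^{\rho-2}\Big(\frac{1+\tau}2(1+z)^\rho+\frac{1-\tau}2(1-z)^\rho\Big)^{1/\rho-2}.$$
The coefficients of $z$ and $z^2$ yield
$$3\,\mathbb EX=-(2\rho-1)\tau,\qquad 6\,\mathbb EX^2=6\sigma^2+\tfrac12(2\rho-1)(3\rho-1)\tau^2,$$
and hence
$$\operatorname{Var}X=\sigma^2+\frac{(2\rho-1)(1+\rho)}{36}\,\tau^2\ \ge\ \sigma^2 .$$
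The two-point Gauss rule is a distribution on $\{x_-,x_+\}$ with this variance, so $x_+-x_-\ge2\sigma$. Among intervals of given length, the right side of (10) is smallest for the centred one. Thus $\log K_3\ge4\operatorname{artanh}\sigma$. Equality holds for $T=1$, where $x_\pm=\pm\sigma$.

3. We use Markov's theorem (Szegő 1975, Theorem 6.12.2): if the ratio $w/\tilde w$ of two weights is nondecreasing, then each zero of the $k$th orthogonal polynomial for $w$ is at least the corresponding zero for $\tilde w$.

Let $\cos\vartheta_{\alpha,\beta}$ be the largest zero of the Jacobi polynomial $P_k^{(\alpha,\beta)}$, whose weight is $(1-x)^\alpha(1+x)^\beta$. Put $L=k+(\alpha+\beta+1)/2$. By Szegő (1975, (4.24.2)), the function $u=\sin^{\alpha+1/2}\frac\vartheta2\,\cos^{\beta+1/2}\frac\vartheta2\,P_k^{(\alpha,\beta)}(\cos\vartheta)$ solves
$$u''+\Big(L^2+\frac{1/4-\alpha^2}{4\sin^2(\vartheta/2)}+\frac{1/4-\beta^2}{4\cos^2(\vartheta/2)}\Big)u=0.$$
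The function $\sqrt\vartheta\,J_\alpha(L\vartheta)$ solves the same equation with coefficient $L^2+(1/4-\alpha^2)/\vartheta^2$. For $\alpha>0$ their Wronskian tends to zero at $0$, so Sturm's comparison theorem applies to their first positive zeros.

If $\alpha,\beta>1/2$, the Jacobi coefficient is the smaller one. If $(\alpha,\beta)=(1,0)$, it is the larger one. Indeed, $\phi(y)=\sin^{-2}y-y^{-2}$ has a power series in $y^2$ with positive coefficients, so it increases on $(0,\pi)$. With $y=\vartheta/2$, sixteen times the difference of the two coefficients is
$$\cos^{-2}y-3\phi(y)=4\phi(2y)-4\phi(y)>0.$$
Consequently
$$\vartheta_{1,0}<j/m,\qquad \vartheta_{\alpha,\beta}>j_\alpha/L\quad(\alpha,\beta>1/2).\tag{11}$$

For every $\omega\in\Omega$, the ratio $w/(1-x)$ is nondecreasing and $w/(1+x)$ is nonincreasing. By Markov's theorem $x_+\ge\cos\vartheta_{1,0}$ and $x_-\le-\cos\vartheta_{1,0}$. So $\kappa_m(1)\ge\cot^4(\vartheta_{1,0}/2)$, and (11) gives the lower bound.

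For the upper bound take $T=1$, so that $w=1-|x|$. For an even weight, the squares of the positive zeros are the zeros of an orthogonal polynomial on $(0,1)$. Its weight is $y^{-1/2}w(\sqrt y)$ if $k$ is even and $y^{1/2}w(\sqrt y)$ if $k$ is odd. Since $(1-x^2)/w=1+|x|$ increases with $|x|$, Markov's theorem gives $x_+\le\cos\vartheta_{1,1}$. Now use (11) with $L=m+1/2$.

4. By part 3 and the boundedness in Lemma 3.1, we may assume $\rho<1$ and $m\ge11$. Put $\alpha=1-3(1-\rho)$. Since $1-\rho<2/(m+1)$, we have $1-\alpha<6/(m+1)\le1/2$.

If $s\ge4$, then $s^{-\rho}\le1/2$, so $\zeta\ge1/2$ and $\chi\le\pi/3$ in (6). This gives $s\omega_\rho'/\omega_\rho\le3(1-\rho)$. For $s\le 4$ we use $s\omega_\rho'/\omega_\rho\le1$. Hence for all $s>0$,
$$\frac{s\,\omega_\rho'}{\omega_\rho}\le1-\alpha+\frac{5+\alpha}{1+s}=\frac{s\,\tilde\omega'}{\tilde\omega},\qquad \tilde\omega(s)=\frac{s^6}{(1+s)^{5+\alpha}}.$$
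For $T=1$, $\tilde\omega$ corresponds to the Jacobi weight with parameters $(\alpha,6)$. Markov's theorem gives $-x_-=x_+\le\cos\vartheta_{\alpha,6}$, and by (11)
$$\kappa_m(\rho)^{1/4}\le\cot(\vartheta_{\alpha,6}/2)<2(m+3)/j_\alpha.$$
As $j_\alpha$ is continuously differentiable in $\alpha$ and $1-\alpha<6/(m+1)$, the right side is $2m/j+O(1)$, uniformly in $n$ and $D$. ∎

**Corollary 3.4.** *In any dimension and for any common $n\in(0,\infty]$, the number of modes of the mixture (1) is less than*
$$\frac{j}{2\arctan\kappa^{-1/4}}<1.916\,\kappa^{1/4}+0.64 .$$
*Conversely, there is an absolute constant $C'$ such that for all $n$, $D$ and $\kappa_0\ge1$, some mixture (1) with $\kappa\le\kappa_0$ has at least $\min\big(D+1,\ \tfrac j2\kappa_0^{1/4}-C'\big)$ modes.*

*Proof.* The upper bound is at least $2j/\pi>2$. If there are $m\ge3$ modes, Theorems 3.2 and 3.3 give $\kappa>\cot^4(j/(2m))$, which is equivalent to the bound. Its numerical form follows from $\arctan y\ge3y/(3+y^2)$.

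For the converse, apply part 2 of Theorem 3.2 to the largest $m$ with $3\le m\le D+1$ and $2m/j+C<\kappa_0^{1/4}$. If there is no such $m$, a unimodal mixture suffices when $C'$ is large enough. ∎

For $m=3$, the infimum defining $\kappa_m(\rho)$ is attained at $T=1$ and is monotone in $\rho$. We have not proved either property for $m\ge4$, and the results above do not use them.

## 4 Illustrations and applications

### Numerical illustrations

1. *Degrees of freedom.* For $D=2$, part 2 of Theorem 3.3 gives the following values.

| $n$ | 1 | 3 | 10 | 15 | $\infty$ |
|---|---|---|---|---|---|
| $\kappa_3$ | 8.53 | 7.84 | 6.82 | 6.52 | 5.66 |

Thus heavier tails require more anisotropy for a third mode. This is a counterpart, taken over all parameter values, of the effect seen in the first experiment of Alexandrovich et al. (2013).

2. *Rotation.* For two congruent components in the plane, the angles which permit a third mode can be given exactly.

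**Proposition 4.1.** *Let $D=2$, let $\Sigma_1$ have eigenvalue ratio $r^2$, and let $\Sigma_2$ arise from $\Sigma_1$ by a rotation through the angle $\phi$. There are locations and weights for which (1) has at least three modes if and only if*
$$\Big(r-\frac1r\Big)^2\sin^2\phi>\frac{4(n+3)(n+8)}{5n^2+37n+72},$$
*where the right side is $4/5$ for $n=\infty$.*

*Proof.* The eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $b\ge1$ and $1/b$, and the trace gives $b+1/b-2=(r-1/r)^2\sin^2\phi$. With $y=(b-1)/(b+1)$, the condition reads $4y^2/(1-y^2)>4\sigma^2/(1-\sigma^2)$. This is equivalent to $y>\sigma$, and so to $\kappa=b^2>\kappa_3(\rho)$. It is therefore necessary.

Now let $y>\sigma$. Take equal weights, so that $C_1=C_2$, and choose the locations so that $c_i$ is proportional to $\sqrt{\lambda_i}$ in (2). For $t=(1+z)/(1-z)$ we get
$$\frac{f(t)}{1+t}=\gamma\,\frac{1-z^2}{1-y^2z^2},$$
where $\gamma>0$ is at our disposal.

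If $n<\infty$, then $t_0=1$ in Lemma 2.1, and the modes correspond to the local minima of $F/F_\rho$. Up to a constant factor this is the even function
$$\Theta(z)=\Big(1-\frac{\beta z^2}{1-y^2z^2}\Big)\Big/M(z),\qquad -1<z<1.$$
Here $\beta=\gamma(1-y^2)/(n+\gamma)$ ranges over $(0,1-y^2)$, and
$$M(z)=\Big(\frac{(1+z)^\rho+(1-z)^\rho}2\Big)^{1/\rho}=1-\frac{1-\rho}2\,(z^2+\sigma^2z^4)+O(z^6).$$
Let $\beta_*=\min\big((1-\rho)/2,\ 1-y^2\big)$. For $\beta=\beta_*$, either $\Theta(z)=1-\beta_*(y^2-\sigma^2)z^4+O(z^6)$, or $\Theta(z)\to0$ as $z\to1$. In both cases $\Theta(z_0)<\Theta(0)$ for some $z_0\in(0,1)$.

This inequality persists for $\beta$ slightly below $\beta_*$, and then $0$ is a strict local minimum. Since $h'<0$ for large $t$, $\Theta$ increases near $1$. So it has a further local minimum in $(0,1)$, and by symmetry one in $(-1,0)$.

If $n=\infty$, then by (9) the same argument applies, with $\beta=\gamma(1-y^2)$ and $\beta_*=1$, to
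$$\Theta=\frac{f-G}{1+t}=\text{const}-\frac{\beta z^2}{1-y^2z^2}+z^2+\frac{z^4}6+O(z^6).\qquad∎$$

For normal components, a third mode is possible at some angle exactly when $r>(1+\sqrt6)/\sqrt5\approx1.54$. The rotation experiment of Alexandrovich et al. (2013) has $r^2=20$ and $n=15$, and keeps the locations and weights fixed. If these are left free, a third mode is possible exactly when the angle between the major axes exceeds a critical value of about $13.2^\circ$.

### Statistical applications

1. *Merging components.* Ridgeline methods for merging, as in Hennig (2010), examine a fitted mixture pair by pair. Suppose that the components have common degrees of freedom and that the eigenvalue ratio of each dispersion matrix is constrained to be at most $c$. Then $\kappa\le c^2$ for every pair. By Corollary 3.4 each pair has fewer than $1.916\sqrt c+0.64$ modes, whatever the dimension. If $c\le(7+2\sqrt6)/5=2.379\ldots$, each pair has at most two.

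2. *Testing for bimodality.* Parametric tests of one mode against two, as in Holzmann and Vollmer (2008), are designed for models in which no third mode can occur. For common degrees of freedom the model $\kappa\le\kappa_3(\rho)$ has this property, and no larger bound on $\kappa$ does. Unlike proportionality, this restriction does not lower the dimension of the parameter space.
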